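# Resolvents of convex functions and the critical diameter of CAT(1) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Resolvents of convex functions on a CAT(1) space are usually defined under the assumption that all distances are less than $\pi/2$. We show that, in dimension $n$, the critical diameter exceeds $\pi/2$ by an amount of exact order $n^{-2/3}$. A complete CAT(1) space of dimension at most $n$ and diameter less than $\pi/2+(2n+2)^{-2/3}$ has radius less than $\pi/2$, and an explicit perturbation defines the resolvents of all proper lower semicontinuous convex functions on it. Conversely, for every $n\ge4$, there is a compact $n$-dimensional CAT(1) space of diameter less than $\min\{\pi,\pi/2+Cn^{-2/3}\}$, with $C$ an absolute constant, on which no lower semicontinuous perturbation does so. This space has no extreme points and no nonconstant continuous real-valued convex functions. In particular, the Krein–Milman theorem fails for compact uniquely geodesic spaces.

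## 1 Introduction

Many methods for convex minimization on geodesic spaces rest on one operation: a perturbation is added to the objective function so that the sum has exactly one minimizer. For spaces with a positive upper curvature bound, the basic result is the following.

**Theorem 1** (Kimura and Kohsaka [10]). *Let $X$ be a complete* CAT(1) *space in which all distances are less than $\pi/2$, and let $f:X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous and convex. For each $x\in X$, the function*

$$y\mapsto f(y)+\tan d(y,x)\sin d(y,x)$$

*has exactly one minimizer $J_fx$, and the fixed points of the resolvent $J_f$ are the minimizers of $f$.*

Kimura [9] combined this resolvent with the shrinking projection method, under the same bound on distances. Geodesics in a CAT(1) space, however, are unique up to the length $\pi$. Moreover, a closed convex subset of a finite-dimensional unit sphere with diameter less than $\pi$ lies in an open hemisphere, and so it carries a strictly convex function. One may therefore ask whether a better perturbation would extend the theory to all diameters less than $\pi$, at least for compact spaces.

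In this paper, we answer this question in the negative and find the order of the true threshold. If a complete CAT(1) space has dimension at most $n$ and diameter less than $\pi/2+(2n+2)^{-2/3}$, then its radius is less than $\pi/2$ and resolvents can be defined on it (Theorem 4). For each $n\ge4$, on the other hand, we construct a CAT(1) metric on the closed $n$-ball, of diameter less than $\min\{\pi,\pi/2+Cn^{-2/3}\}$, for which no lower semicontinuous perturbation defines the resolvents of all proper lower semicontinuous convex functions (Theorem 5). Every point of this compact space is the midpoint of a nontrivial geodesic, and every continuous real-valued convex function on it is constant.

We mention the closest earlier results. A finite-dimensional complete CAT(1) space of diameter at most $\pi/2$ is known to have radius less than $\pi/2$; see Balser and Lytchak [3]. Inequalities of Jung type, as in Lang and Schroeder [12], estimate the radius of an arbitrary subset by its diameter. They cannot allow an excess over $\pi/2$ of order larger than $1/n$, because the vertices of a regular simplex inscribed in a sphere lie in no open hemisphere. We reach $n^{-2/3}$ by using the diameter of the whole space.

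Bühler [5] proved the Krein–Milman theorem for compact convex sets in spaces with a convex bicombing, and Monod [13] found a bounded complete CAT(0) space without extreme points, which is necessarily noncompact. Kendall [8] showed that uniqueness of geodesics does not guarantee a nonnegative convex function on $X\times X$ vanishing exactly on the diagonal. Recently, Amar [2] and Lam [11] constructed simple Riemannian manifolds without strictly convex foliations. Geodesic nets, which we also use, have been considered in this connection by Petrunin [14]. A simple manifold has strictly convex boundary, so it always has extreme points and nonconstant continuous convex functions. Our spaces have neither, and their diameter exceeds $\pi/2$ by the least possible order.

## 2 Preliminaries

For the definition of CAT($\kappa$) spaces, we refer to [4]. Throughout, $\kappa>0$. Multiplying the metric of a CAT($\kappa$) space by $\sqrt\kappa$ gives a CAT(1) space. We use the following facts.

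- **(F1)** In a CAT($\kappa$) space of diameter less than $\pi/\sqrt\kappa$, any two points $x,y$ are joined by a unique geodesic segment $[x,y]$, which depends continuously on them. Local geodesics of length less than $\pi/\sqrt\kappa$ are geodesics, and balls of radius less than $\pi/(2\sqrt\kappa)$ are convex [4, II.1.4].
- **(F2)** Suppose that a Riemannian manifold, not necessarily complete, has sectional curvature at most $\kappa$ and diameter less than $\pi/\sqrt\kappa$. If any two points are joined by a unique shortest path depending continuously on them, then it is a CAT($\kappa$) space [4, II.1A.6 and II.4.9].
- **(F3)** If $(X,d)$ is a complete geodesic space, the set $X$ is contained in CAT($\kappa$) spaces $(X_k,d_k)$, and $d_k\to d$ pointwise on $X\times X$, then $X$ is a CAT($\kappa$) space [4, II.3.9].

Let $X$ be a CAT(1) space of diameter less than $\pi$. For $\alpha\in[0,1]$, we write $\alpha x\oplus(1-\alpha)y$ for the point of $[x,y]$ at distance $\alpha d(x,y)$ from $y$. A function on $X$ is convex, or strictly convex, if it is so along every nontrivial geodesic. A subset $F$ is a *face* if it contains $x$ and $y$ whenever it contains an interior point of $[x,y]$. A point $z$ is *extreme* if $\{z\}$ is a face. The *radius* of $X$ is $\inf_{x}\sup_{y}d(x,y)$.

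The *dimension* of $X$ is the supremum of the topological dimensions of its compact subsets. Helly's theorem holds in the following form (Ivanov [6]): if $X$ has dimension at most $n$, and every subfamily of at most $n+1$ members of a finite family of convex sets has a common point, then the whole family has a common point.

If $\operatorname{diam}X<2\pi/3$, then every triangle has perimeter less than $2\pi$. Comparison with the sphere gives

$$\cos d(\alpha x\oplus(1-\alpha)y,z)\sin l\ \ge\ \cos d(x,z)\sin(\alpha l)+\cos d(y,z)\sin((1-\alpha)l),\tag{1}$$

where $l=d(x,y)$. For the midpoint $m$ of $[x,y]$, this reads

$$\cos d(m,z)\cos\frac l2\ \ge\ \frac{\cos d(x,z)+\cos d(y,z)}2.\tag{2}$$

The next lemma is standard.

**Lemma 2.** *Let $X$ be a complete* CAT(1) *space with $\operatorname{diam}X<2\pi/3$, and let $\mathcal A$ be a family of closed convex subsets with the finite intersection property. If some member lies in a ball of radius less than $\pi/2$, then $\bigcap\mathcal A\neq\emptyset$.*

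*Proof.* We may assume that $\mathcal A$ is closed under finite intersections. Let $o$ be the center of the ball, so that $s=\sup_{A\in\mathcal A}d(o,A)<\pi/2$. The sets $A_\delta=\{y\in A:d(o,y)\le s+\delta\}$, where $A\in\mathcal A$ and $0<\delta<\pi/2-s$, form a filter base of nonempty closed sets. By (2),

$$\cos d(o,A)\cos\frac{d(x,y)}2\ge\cos(s+\delta)$$

for $x,y\in A_\delta$. Hence these sets have arbitrarily small diameters, and they have a common point by completeness. □

## 3 Existence of resolvents beyond the diameter $\pi/2$

This section contains the positive result. We begin with a variance inequality, whose proof uses the same first variation as the estimate for approximate projections in [9].

**Lemma 3.** *Let $X$ be a* CAT(1) *space with $\operatorname{diam}X<2\pi/3$. For finitely many points $x_i\in X$ and numbers $t_i\ge0$, put $G(y)=\sum_it_i\cos d(y,x_i)$ and $M=\sup_XG$. Then*

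$$\sum_{i,j}t_it_j\cos d(x_i,x_j)\le M^2.$$

*Proof.* For $\alpha\in\,]0,1/2[$, take $z_\alpha\in X$ with $G(z_\alpha)\ge M-\alpha^2$. Let $y\in X$ and $l=d(y,z_\alpha)$. If $l>0$, then (1) gives

$$M\sin l\ge G(y)\sin(\alpha l)+(M-\alpha^2)\sin((1-\alpha)l),$$

that is,

$$G(y)\le M\left(\cos l+\sin l\tan\frac{\alpha l}2\right)+\alpha^2\,\frac{\sin((1-\alpha)l)}{\sin(\alpha l)}.$$

Thus $G(y)\le M\cos d(y,z_\alpha)+O(\alpha)$ uniformly in $y$, the case $l=0$ being trivial. Consequently $\sum_jt_jG(x_j)\le MG(z_\alpha)+O(\alpha)$, and we let $\alpha\to0$. □

The perturbation in the next theorem is modeled on the convex functions of Kendall [7] on small hemispheres, which Yokota [15] carried over to CAT(1) spaces.

**Theorem 4.** *Let $n\ge1$, and let $X$ be a nonempty complete* CAT(1) *space of dimension at most $n$ such that*

$$\operatorname{diam}X<\frac\pi2+(2n+2)^{-2/3}.$$

*Then there is $o\in X$ with $\sup_{y\in X}d(o,y)<\pi/2$. For each $x\in X$, the function*

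$$\Phi_x(y)=\frac{(1-\cos d(x,y))^2}{\cos d(o,y)}$$

*is continuous and strictly convex. For every proper lower semicontinuous convex function $f:X\to\,]-\infty,+\infty]$, the function $f+\Phi_x$ has exactly one minimizer $J_fx$, and $\operatorname{Fix}J_f=\operatorname{argmin}_Xf$. Moreover, every nonempty compact convex subset of $X$ has an extreme point.*

*Proof.* Since $4^{-2/3}<\pi/6$, we have $\operatorname{diam}X<2\pi/3$. Put $N=n+1$. By the hypothesis, there is $\epsilon$ such that

$$\frac1{2N}\le\epsilon<(2N)^{-2/3}\quad\text{and}\quad\cos d(x,y)\ge-\epsilon\ \text{ for all }x,y\in X.$$

As $\epsilon^3<1/(4N^2)$, we can choose $\rho\in\,]0,1[$ with

$$(\rho+\epsilon)^2<\frac1{4N^2\epsilon}.\tag{3}$$

We claim that the closed convex balls $B_x=\{y\in X:\cos d(x,y)\ge\rho\}$, $x\in X$, have a common point $o$. By Helly's theorem and Lemma 2, it suffices to show that any $N$ of them intersect.

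Suppose that $B_{x_1}\cap\dots\cap B_{x_N}=\emptyset$. Let $Q$ be the set of all $q\in\mathbb R^N$ for which there are $r\in[0,1]$ and $y\in X$ with $q_i\le r\cos d(y,x_i)$ for every $i$. We check that $Q$ is convex. A convex combination $q$ of two of its elements satisfies

$$q_i\le r_1\cos d(y_1,x_i)+r_2\cos d(y_2,x_i),\qquad r_1,r_2\ge0,\quad r_1+r_2\le1.$$

We may assume that $r_1,r_2>0$ and $l=d(y_1,y_2)>0$. Choose $\alpha\in\,]0,1[$ and $r>0$ with

$$r_1=r\,\frac{\sin(\alpha l)}{\sin l},\qquad r_2=r\,\frac{\sin((1-\alpha)l)}{\sin l}.$$

Then $r\le r_1+r_2\le1$, and (1) shows that $q\in Q$.

The set $Q$ does not meet $\{q:q_i>\rho\text{ for all }i\}$. Separating these convex sets, we obtain $t_i\ge0$ with $\sum_it_i=1$ and

$$\sum_{i=1}^Nt_i\cos d(y,x_i)\le\rho\quad\text{for all }y\in X.$$

Since all the cosines are at least $-\epsilon$, every subset $I\subset\{1,\dots,N\}$ satisfies

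$$-\epsilon\le\sum_{i\in I}t_i\cos d(y,x_i)\le\rho+\epsilon\quad\text{for all }y\in X.$$

Lemma 3 now yields

$$\sum_{i,j\in I}t_it_j\cos d(x_i,x_j)\le(\rho+\epsilon)^2.$$

We choose $I$ at random, including each index independently with probability $p=1/(2N\epsilon)\le1$. Taking expectations, we get

$$(\rho+\epsilon)^2\ge p\sum_it_i^2+p^2\sum_{i\ne j}t_it_j\cos d(x_i,x_j)\ge\frac pN-p^2\epsilon=\frac1{4N^2\epsilon}.$$

This contradicts (3), and the claim is proved. In particular, $\cos d(o,y)\ge\rho$ on $X$, and $\Phi_x$ is continuous.

Next we prove strict convexity. Put $u=1-\cos d(x,\cdot)$ and $w=\cos d(o,\cdot)$. Let $m$ be the midpoint of distinct points $y,z$, let $\theta=\cos(d(y,z)/2)\in\,]1/2,1[$, and let $\bar u,\bar w$ be the averages of $u,w$ over $\{y,z\}$. Since $\bar u<3/2<1+\sqrt\theta$, inequality (2) gives

$$0\le u(m)\le\frac{\bar u-(1-\theta)}\theta<\frac{\bar u}{\sqrt\theta},\qquad w(m)\ge\frac{\bar w}\theta.$$

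By the Cauchy–Schwarz inequality,

$$\Phi_x(m)<\frac{\bar u^2}{\bar w}\le\frac{\Phi_x(y)+\Phi_x(z)}2.$$

Being continuous, $\Phi_x$ is strictly convex. Its maximizers on a compact convex set are extreme points of that set.

By Lemma 2, the nonempty sublevel sets of $f+\Phi_x$ have a common point. This point is a minimizer, and it is unique by strict convexity. If $x$ minimizes $f$, then $J_fx=x$, because $\Phi_x\ge0=\Phi_x(x)$. Conversely, let $J_fx=x$ and $f(y)<\infty$. Comparing $x$ with $\alpha y\oplus(1-\alpha)x$, we find that $f(x)$ is finite and

$$f(x)\le\alpha f(y)+(1-\alpha)f(x)+O(\alpha^4).$$

Hence $f(x)\le f(y)+O(\alpha^3)$, and $f(x)\le f(y)$ follows as $\alpha\to0$. □

## 4 Compact CAT(1) spaces without extreme points

We now show that the exponent $2/3$ cannot be improved.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every $n\ge4$, there is a* CAT(1) *space $X$, homeomorphic to the closed $n$-ball, such that*

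$$\operatorname{diam}X<\min\left\{\pi,\ \frac\pi2+Cn^{-2/3}\right\}$$

*and the following hold.*

(i) *The only faces of $X$ are $\emptyset$ and $X$. In particular, $X$ has no extreme points.*

(ii) *Every upper semicontinuous convex function $X\to\mathbb R$ is constant.*

(iii) *Every convex function $X\to\mathbb R$ is constant on some nonempty open set. In particular, none is strictly convex.*

(iv) *For every lower semicontinuous $\Phi:X\to\,]-\infty,+\infty]$, there is a proper lower semicontinuous convex function $f$ such that $f+\Phi$ does not have exactly one minimizer.*

The space will be a slightly nonconvex subset of a sphere, equipped with its length metric. Write $\mathbb R^{n+1}=\mathbb R^n\oplus\mathbb Rc$, where $c$ is a unit vector orthogonal to $\mathbb R^n$. Let $S^n$ be the unit sphere and $g_0$ its Riemannian metric. Fix $h\in\,]0,1/2]$, and put

$$a=-hc,\qquad\kappa=1+3h^2.$$

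For $p\in\mathbb R^n$, let $R(p)$ be the point where the ray from $a$ through $p$ meets $S^n$. The mapping $R$ is a diffeomorphism of $\mathbb R^n$ onto $\{x\in S^n:\langle x,c\rangle>-h\}$.

For a convex body $P\subset\mathbb R^n$, that is, a compact convex set with nonempty interior, define

$$K_P=\{a+\lambda(p-a):\lambda\ge0,\ p\in P\},\qquad X_P=K_P\cap S^n=R(P).$$

Let $d_P(x,y)$ be the infimum of the lengths of the paths in $X_P$ from $x$ to $y$. Finally, put

$$b(P)=\min\left\{\frac{\langle m,m-a\rangle}{\|m-a\|}:m=\frac{R(p)+R(q)}2,\ p,q\in P\right\}.$$

Here $m\ne a$, since $\langle m,c\rangle>-h$. The quotient is continuous in $(p,q)$, so $b(P)$ is continuous in $P$ for the Hausdorff distance.

**Lemma 6.** *Suppose that $b(P)>0$. For $x=R(p)$ and $y=R(q)$ in $X_P$, the path $\gamma_{xy}(t)=R((1-t)p+tq)$, $t\in[0,1]$, lies in $X_P$ and has length at most*

$$\min\left\{2\arccos b(P),\ \frac\pi2\|x-y\|\right\}.$$

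*In particular, $(X_P,d_P)$ is a compact geodesic space homeomorphic to $P$.*

*Proof.* Let $x\ne y$ and $m=(x+y)/2$. The plane through $a,x,y$ meets $S^n$ in a circle with center $o$ and radius $r\le1$, and $a$ is inside this circle. Since $o$ is orthogonal to the directions of the plane,

$$\langle m-o,m-a\rangle=\langle m,m-a\rangle\ge b(P)\|m-a\|>0.$$

Hence $\|m-o\|\ge b(P)$. As $m-o$ is normal to the chord from $x$ to $y$, the points $a$ and $o$ lie on the same side of that chord. The path $\gamma_{xy}$ traverses the arc on the other side, which is the minor arc. Its length is therefore at most $(\pi/2)\|x-y\|$, and it equals

$$2r\arccos\frac{\|m-o\|}r\le2\arccos b(P).$$

Thus $d_P$ is bi-Lipschitz equivalent to the Euclidean distance. The last assertion follows, since a compact length space is geodesic. □

The next lemma uses the fact that a concavity of order $h$ in the boundary raises the upper curvature bound only by an amount of order $h^2$. For smooth boundaries, this follows from the work of Alexander, Berg and Bishop [1]. We give a direct proof of the global statement that we need.

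**Lemma 7.** *If $2\arccos b(P)<\pi/\sqrt\kappa$, then $(X_P,d_P)$ is a* CAT($\kappa$) *space.*

*Proof.* The hypothesis implies $b(P)>0$. Assume first that $P$ has smooth boundary, and let $U$ be the interior of $X_P$ in $S^n$. We show that $U$ is CAT($\kappa$) for Riemannian metrics $e^{2u}g_0$ with $u\ge0$ arbitrarily small.

At a boundary point $x$ of $X_P$, the cone $K_P$ has a supporting half-space $\{y:\langle y,\nu\rangle\le s\}$, where $\|\nu\|=1$ and $s=\langle x,\nu\rangle=\langle a,\nu\rangle$. Thus $|s|\le h$, and $X_P$ touches the spherical cap $\{y\in S^n:\langle y,\nu\rangle\le s\}$ from inside at $x$. With the sign that is positive for convex domains, the principal curvatures of $\partial X_P$ are therefore at least $-\delta_0$, where $\delta_0=h/\sqrt{1-h^2}$. Put $\delta=\sqrt{3/2}\,h$, so that $\delta>\delta_0$ and $\kappa=1+2\delta^2$.

Let $\psi$ be the signed spherical distance to $\partial X_P$, negative on $U$. In a thin collar of the boundary, $\psi$ is smooth and $\operatorname{Hess}\psi\ge-\delta g_0$. Take a smooth convex function $\varphi$ on $\mathbb R$ which vanishes on $]-\infty,-1]$ and satisfies $\varphi'(0)=\delta$. For small $\tau>0$, define on $X_P$

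$$u=\tau\varphi(\psi/\tau),\qquad g=e^{2u}g_0.$$

Then $u$ is smooth, $0\le u\le\tau\delta$, and

$$\operatorname{Hess}u=\tau^{-1}\varphi''(\psi/\tau)\,d\psi\otimes d\psi+\varphi'(\psi/\tau)\operatorname{Hess}\psi\ge-\delta^2g_0.$$

For $g_0$-orthonormal vectors $\xi_1,\xi_2$, the sectional curvature of $g$ on their span is

$$e^{-2u}\left(1-\sum_{i=1}^2\operatorname{Hess}u(\xi_i,\xi_i)+\sum_{i=1}^2du(\xi_i)^2-\|\nabla u\|^2\right)\le1+2\delta^2=\kappa.$$

The outward normal derivative of $u$ is $\delta$, so the principal curvatures of the boundary for $g$ are at least $e^{-u}(\delta-\delta_0)>0$. Extend $g$ smoothly to $S^n$. By the strict convexity of the boundary, a Riemannian geodesic which lies in $X_P$ and has both ends in $U$ lies entirely in $U$. We take $\tau$ so small that

$$L=2e^{\tau\delta}\arccos b(P)<\pi/\sqrt\kappa.$$

For $x,y\in U$, the path $\gamma_{xy}$ lies in $U$ and has $g$-length at most $L$.

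Fix $x\in U$, let $\exp_x$ be the exponential map of $g$, and put

$$E=\{v\in T_xS^n:\|v\|_g<\pi/\sqrt\kappa,\ \exp_x(tv)\in U\text{ for all }t\in[0,1]\}.$$

This set is open and star-shaped. By the Rauch comparison theorem, $\exp_x:E\to U$ is a local diffeomorphism.

Each $\gamma_{xy}$ with $y\in U$ lifts to a path in $E$ starting at $0$. Indeed, a lift defined on $[0,t_0[$ stays in $\{\|v\|_g\le L\}$ by the Gauss lemma, so it has a cluster point $v$ as $t\to t_0$. The geodesic with initial vector $v$ lies in $X_P$ and ends at $\gamma_{xy}(t_0)\in U$. Hence $v\in E$, and the local inverse of $\exp_x$ at $v$ continues the lift.

Let $V(y)$ be the endpoint of this lift. Since $\gamma_{xy}$ depends continuously on $y$, the mapping $V:U\to E$ is continuous, and $\exp_xV(y)=y$. The set $\{v\in E:V(\exp_xv)=v\}$ contains $0$ and is closed in $E$. It is also open, because $\exp_x$ is locally injective. So it equals $E$, and $\exp_x:E\to U$ is a diffeomorphism.

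By the Gauss lemma, $t\mapsto\exp_x(tV(y))$ is the unique shortest path from $x$ to $y$ in $U$, and its length is at most $L$. It depends continuously on $(x,y)$ by the inverse function theorem. By (F2), $(U,g)$ is CAT($\kappa$).

Now let $P$ be arbitrary. Choose smooth convex bodies $P_k\to P$ containing $P$ in their interiors. For large $k$, they satisfy the hypothesis of the lemma. Hence the interior $U_k\supset X_P$ of $X_{P_k}$ has a CAT($\kappa$) distance $d_k$ induced by a Riemannian metric between $g_0$ and $e^{2/k}g_0$. For $x,y\in X_P$, we have $d_k(x,y)\le e^{1/k}d_P(x,y)$. By the Arzelà–Ascoli theorem, every subsequence of the $d_k$-geodesics from $x$ to $y$ has a further subsequence converging to a path in $X_P$. The lower semicontinuity of length then gives $d_P(x,y)\le\liminf_kd_k(x,y)$. Thus $d_k\to d_P$ on $X_P\times X_P$, and (F3) applies. □

*Proof of Theorem 5.* Let $v_0,\dots,v_n\in\mathbb R^n$ be unit vectors with $\langle v_i,v_j\rangle=-1/n$ for $i\ne j$. They span $\mathbb R^n$, and their sum is $0$. For small $\eta\ge0$, we call the points

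$$w_i^\pm=(\cos\eta)v_i\pm(\sin\eta)c$$

*vertices*. We join any two vertices with different indices $i\neq j$, whatever their signs, by the minor great circle arc, and call it an *edge*. Let $\Gamma_\eta$ be the union of the edges. For fixed $h$ and small $\eta$, it lies in the range of $R$, and we put

$$P_\eta=\operatorname{conv}R^{-1}(\Gamma_\eta).$$

As $\eta\to0$, these convex bodies converge to $P_0=\operatorname{conv}\Gamma_0$, which contains $0$ in its interior.

We first estimate $b(P_0)$. A point of $\Gamma_0$ has the form $\alpha v_i+\beta v_j$ with $\alpha,\beta\ge0$ and $(\alpha+\beta)^2\le2n/(n-1)$. Therefore

$$\langle p,q\rangle\ge-\sigma,\qquad\text{where }\sigma=\frac2{n-1},$$

for all $p,q\in\Gamma_0$, and hence for all $p,q\in P_0$. Since $P_0$ lies in the unit ball, the points $x=R(p)$ and $y=R(q)$ can be written as

$$x=\left(1+\frac sh\right)p+sc,\qquad y=\left(1+\frac th\right)q+tc$$

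with $s,t\in[0,1]$. For $m=(x+y)/2$, it follows that

$$2\|m\|^2=1+\langle x,y\rangle\ge1+st-\sigma\left(1+\frac sh\right)\left(1+\frac th\right).\tag{4}$$

Since $\langle m,c\rangle=(s+t)/2\ge0$, we also have

$$\frac{\langle m,m-a\rangle}{\|m-a\|}=\frac{\|m\|^2+h\langle m,c\rangle}{\sqrt{\|m\|^2+2h\langle m,c\rangle+h^2}}\ge\frac{\|m\|^2}{\sqrt{\|m\|^2+h^2}},\tag{5}$$

as one sees by squaring. The right-hand side increases with $\|m\|$. Put

$$D(n,h)=2\sqrt{1+3h^2}\,\arccos b(P_0).$$

For every $n\ge4$, we have $\sigma\le2/3$. If $s+t\le h/10$, then (4) gives $2\|m\|^2\ge1-(2/3)(21/20)^2$, so $\|m\|\ge1/3$. Otherwise, $\|m\|\ge\langle m,c\rangle\ge h/20$. In both cases $\|m\|\ge h/20$, and (5) yields $b(P_0)\ge h/401$. Hence

$$D(n,h)\le\sqrt{1+3h^2}\left(\pi-\frac{2h}{401}\right)<\pi\tag{6}$$

for sufficiently small $h$.

For large $n$, we take instead $h=n^{-1/3}$. Then $\sigma\le h^2$, and (4) gives

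$$2\|m\|^2\ge1-\sigma\left(1+\frac2h\right)=1-O(n^{-2/3}).$$

By (5), $b(P_0)\ge1/\sqrt2-O(n^{-2/3})$, and thus

$$D(n,n^{-1/3})\le\frac\pi2+O(n^{-2/3}).\tag{7}$$

Using (7) for large $n$ and (6) for the finitely many other values, we find an absolute constant $C$ such that every $n\ge4$ admits $h\in\,]0,1/2]$ with

$$D(n,h)<\min\{\pi,\ \pi/2+Cn^{-2/3}\}.$$

Fix this $h$. Then fix $\eta>0$ so small that the same inequality holds with $P=P_\eta$ in place of $P_0$, and that $0$ is interior to $P$. By Lemmas 6 and 7, the space $X=(X_P,\sqrt\kappa\,d_P)$ is CAT(1), is homeomorphic to the closed $n$-ball, and has the required diameter.

Write $K=K_P$ and $U=S^n\cap\operatorname{int}K$. The origin is interior to $K$. Every minor great circle arc contained in $X$ is a geodesic segment of $X$, since $d_P$ is not smaller than the spherical distance. In particular, this applies to the edges.

We next show that the initial directions of the edges at a vertex $w=w_i^\pm$ positively span $T_wS^n$. It suffices to prove that a vector $\xi\perp w$ with $\langle\xi,w_j^+\rangle\le0$ and $\langle\xi,w_j^-\rangle\le0$ for all $j\ne i$ is zero. These conditions imply

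$$\langle\xi,v_j\rangle\le-|\langle\xi,c\rangle|\tan\eta\quad(j\ne i),\qquad\langle\xi,v_i\rangle\le|\langle\xi,c\rangle|\tan\eta.$$

Summing them, we get $\langle\xi,c\rangle=0$. The numbers $\langle\xi,v_j\rangle$, $0\le j\le n$, are then nonpositive with sum $0$, and so $\xi=0$.

It follows that every vertex $w$ belongs to $U$. Otherwise, $K$ would have an outer normal $\nu\ne0$ at $w$. The edges lie in $K$, so the component of $\nu$ tangent to the sphere vanishes by the preceding paragraph. Thus $\nu$ is a multiple of $w$. But $\langle w-a,\nu\rangle=0$, because $K$ is a cone with apex $a$, while $\langle w-a,w\rangle\ge1-h>0$. This is a contradiction.

We prove (i). Let $F$ be a face and $x\in F$. We claim that $F$ meets $U$. If $x\in\Gamma_\eta$, then $F$ contains a vertex, and the claim holds. Otherwise, $p=R^{-1}(x)$ is not an extreme point of $P$, so $p\pm\zeta\in P$ for some nonzero $\zeta\in\mathbb R^n$. Hence $K$ contains a neighborhood of $x$ in the plane $x+\operatorname{span}\{\zeta,x-a\}$. This two-dimensional span contains a unit vector $\xi\perp x$, and $x+t\xi\in K$ for small $|t|$. Since $K$ is convex and $0\in\operatorname{int}K$,

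$$\frac{x+t\xi}{\sqrt{1+t^2}}\in U\quad\text{for small }t\ne0.$$

Thus $x$ is the midpoint of a great circle arc in $X$ with endpoints in $U$. These endpoints belong to $F$, which proves the claim.

Take $z\in F\cap U$ and any $y\in X\setminus\{z\}$. Near $z$, the segment $[y,z]$ is a great circle arc. It can therefore be prolonged slightly beyond $z$ to a local geodesic of length less than $\pi$, which is a geodesic by (F1). Hence $y\in F$, and $F=X$.

Assertion (ii) follows from (i), because the maximizers of an upper semicontinuous convex function $X\to\mathbb R$ form a nonempty face.

To prove (iii), let $\Phi:X\to\mathbb R$ be convex, and let $w$ maximize $\Phi$ among the finitely many vertices. Then $\Phi\le\Phi(w)$ on $\Gamma_\eta$. Let $B\subset U$ be a small spherical ball with center $w$. The set $\{y\in B:\Phi(y)\le\Phi(w)\}$ is convex in the sphere and contains an initial part of every edge at $w$. As the directions of these edges positively span $T_wS^n$, this set contains a ball $B'$ with center $w$. Every $y\in B'$ has a reflection $y'\in B'$ through $w$, and $2\Phi(w)\le\Phi(y)+\Phi(y')$. Hence $\Phi=\Phi(w)$ on $B'$.

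It remains to prove (iv). If $\Phi(z)=+\infty$ for some $z$, take for $f$ the indicator function of $\{z\}$, so that $f+\Phi\equiv+\infty$. If $\Phi$ is finite and convex, take the indicator function of a nontrivial segment on which $\Phi$ is constant; such a segment exists by (iii).

Suppose finally that $\Phi$ is finite and not convex. Then there are a geodesic $\gamma:[t_-,t_+]\to X$ with $t_-<0<t_+$ and an affine function $A$ such that $H=\Phi\circ\gamma-A$ satisfies $H(t_\pm)=0<H(0)$. For $s\in\mathbb R$, put

$$m_-(s)=\min_{t_-\le t\le0}(H(t)-st),\qquad m_+(s)=\min_{0\le t\le t_+}(H(t)-st).$$

The minima are attained by lower semicontinuity, and they are continuous in $s$. Since $m_-(s)-m_+(s)\to\pm\infty$ as $s\to\pm\infty$, there is $s$ with $m_-(s)=m_+(s)$. This common value is at most $\min\{-st_-,-st_+\}\le0<H(0)$. Thus $H(t)-st$ has a minimizer on each side of $0$. Define $f(\gamma(t))=-A(t)-st$, and $f=+\infty$ off the image of $\gamma$. Then $f$ is proper, lower semicontinuous and convex, and $f+\Phi$ has at least two minimizers. □

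We close by comparing the two theorems. Let $D_n$ be the supremum of the numbers $D\le\pi$ such that every nonempty compact CAT(1) space of dimension at most $n$ and diameter less than $D$ has an extreme point. Then

$$(2n+2)^{-2/3}\le D_n-\frac\pi2\le Cn^{-2/3}\qquad(n\ge4).$$

The same bounds hold if one asks instead for a strictly convex function, or for a lower semicontinuous perturbation defining the resolvents of all proper lower semicontinuous convex functions. They also hold if one asks for radius less than $\pi/2$, since $-\cos d(o,\cdot)$ is strictly convex on a ball with center $o$ and radius less than $\pi/2$. In particular, no choice of lower semicontinuous perturbation allows the number $\pi/2$ in Theorem 1 to be replaced by a larger constant independent of the dimension.

In the construction, the exponent comes from balancing the curvature excess, of order $h^2$, against the term of order $1/(nh)$ in (4). We have not determined whether $n^{2/3}(D_n-\pi/2)$ converges, nor whether $D_n<\pi$ for $n=2$ or $3$.

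## References

[1] S. B. Alexander, I. D. Berg, and R. L. Bishop, *Geometric curvature bounds in Riemannian manifolds with boundary*, Trans. Amer. Math. Soc. **339** (1993), 703–716.

[2] S. Amar, *A simple manifold with no convex foliation in three dimensions and above*, preprint, 2026, arXiv:2611.39351.

[3] A. Balser and A. Lytchak, *Centers of convex subsets of buildings*, Ann. Global Anal. Geom. **28** (2005), 201–209.

[4] M. R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature*, Grundlehren der Mathematischen Wissenschaften, vol. 319, Springer-Verlag, Berlin, 1999.

[5] T. Bühler, *The Krein–Mil'man theorem for metric spaces with a convex bicombing*, preprint, 2006, arXiv:math/0604187.

[6] S. Ivanov, *On Helly's theorem in geodesic spaces*, Electron. Res. Announc. Math. Sci. **21** (2014), 109–112.

[7] W. S. Kendall, *Convexity and the hemisphere*, J. London Math. Soc. (2) **43** (1991), 567–576.

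[8] W. S. Kendall, *The propeller: a counterexample to a conjectured criterion for the existence of certain convex functions*, J. London Math. Soc. (2) **46** (1992), 364–374.

[9] Y. Kimura, *Resolvents of convex functions and the shrinking projection method on geodesic spaces*, RIMS Kôkyûroku **2065** (2018), 1–8.

[10] Y. Kimura and F. Kohsaka, *Spherical nonspreadingness of resolvents of convex functions in geodesic spaces*, J. Fixed Point Theory Appl. **18** (2016), 93–115.

[11] K. Lam, *Simple manifolds need not admit strictly convex foliations*, preprint, 2026, arXiv:2611.39358.

[12] U. Lang and V. Schroeder, *Jung's theorem for Alexandrov spaces of curvature bounded above*, Ann. Global Anal. Geom. **15** (1997), 263–275.

[13] N. Monod, *Extreme points in non-positive curvature*, Studia Math. **234** (2016), 265–270.

[14] A. Petrunin, answer to *Geodesic nets in simple manifolds*, MathOverflow, November 8, 2026, as cited in [11].

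[15] T. Yokota, *Convex functions and barycenter on CAT(1)-spaces of small radii*, J. Math. Soc. Japan **68** (2016), 1297–1323.
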